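\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\mainmatter
\title{Nonlinear Blind Source Separation \\ Without a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Blind Source Separation Without a Clock}
\institute{}
\maketitle

\begin{abstract}
Suppose that a system with $N$ degrees of freedom is observed through unknown invertible nonlinear sensors, and that the time stamps are lost. What remains is a curve in state space. Can it be timed in two different ways, each of which splits the system into subsystems with independent states and velocities? This paper treats smooth models with zero local mean velocity, regular velocity densities and a complete velocity metric, in which every subsystem has dimension less than $N/3$. Any two such timings are shown to give the same state density and, up to one constant, the same local velocity covariances. If no two subsystems have Gaussian modes of equal width, the timings give the same joint distribution of states and velocities, up to the unit of time, and the same irreducible subsystems. This covers four or more scalar sources. The first conclusion can fail for three scalar sources, so the fraction $1/3$ in it cannot be improved.
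\end{abstract}

\section{Introduction}

Independence of the source states does not determine a nonlinear unmixing function \cite{HP}. Levin \cite{Levin17} therefore asks for coordinates in which the joint density of states and velocities factorizes, and he constructs them from local vectors derived from the velocity statistics. If all velocities at a state $x$ are multiplied by a number $\lambda(x)$, these vectors change in length but not in direction. Thus his construction tolerates a clock whose rate depends on the state. This suggests a broader question: is a clock needed at all? An arbitrary change of clock multiplies all source velocities by a common factor, which may depend on the velocities themselves. In general this destroys their independence. Could it make some other set of signals independent instead?

Let the state space $\M$ be a connected $N$-dimensional manifold, on which the measurements are smooth coordinates. A \emph{phase-space distribution}
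\[
P(dx,dv)=\rho(dx)\,\nu_x(dv)
\]
gives the fraction of time spent near state $x$ with velocity $v$. Following \cite{Levin17}, a \emph{separation} of $P$ is a smooth diffeomorphism
\[
s=(s_{(1)},s_{(2)},\ldots):\M\to\M_1\times\M_2\times\cdots
\]
for which the pairs $(s_{(i)},\dot s_{(i)})$ are independent under $P$. The factors $\M_i$ are the subsystems. A \emph{refinement} of $s$ is a separation obtained by splitting these factors further.

The \emph{trace} of $P$ is the collection of numbers $\int F\,dP$, where $F(x,v)$ is continuous, compactly supported in $x$, and homogeneous of degree one in $v$; i.e., $F(x,\tau v)=\tau F(x,v)$ for $\tau>0$. Suppose one curve is timed by two clocks $t$ and $t'$, and that the time averages of such functions converge to their averages under $P$ and $P'$, respectively. Over any piece of the curve,
\[
\int F(x,dx/dt)\,dt=\int F(x,dx/dt')\,dt' .
\]
Therefore, the two traces are proportional, and they are equal if the unit of $t'$ is suitably chosen. This is the only consequence of sharing a curve that will be used.

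We call $P$ \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] $\rho$ has a smooth positive density. The law $\nu_x$ has a density, depends weakly continuously on $x$, and has mean zero and a finite covariance $C(x)$ that is smooth in $x$.
\item[(R2)] Fix $x$ and a covector $\xi\ne0$. For covectors $\zeta$ near $\xi$, the variables $\zeta v$ have uniformly bounded densities $f_\zeta(y)$ under $\nu_x$. As $(\zeta,y)\to(\xi,0)$, these tend to a positive limit $p(\xi)$.
\end{itemize}
The mean velocity of a stationary scalar source on an interval vanishes automatically, because each level is crossed alternately upward and downward. Condition (R2) holds if the velocity density of each $n$-dimensional subsystem is continuous, positive at zero, and $O(|v|^{-n})$. For a scalar subsystem it suffices that the density be bounded, continuous almost everywhere, and continuous and positive at zero.

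As in \cite{Levin08}, $g=C^{-1}$ is a Riemannian metric. A separation makes $g$ a product metric, and the density of $\rho$ with respect to its volume is a product $\prod_i\rho_i(s_{(i)})$. Subsystem $i$ has a \emph{Gaussian mode} with constant $\kappa$ if, near every point of $\M_i$, there is a nonzero parallel vector field $a$ such that
\begin{equation}\label{mode}
\nabla_a\nabla\log\rho_i=-\kappa a .
\end{equation}
Two subsystems are \emph{twins} if they have Gaussian modes with the same $\kappa$. For example, take two scalar sources that range over $\mathbb R$ in the coordinates in which their local velocity variances equal one. They are twins exactly when those coordinates are Gaussian with equal variances. If their velocities are Gaussian too, they can be rotated into one another even when the clock is known.

\begin{theorem}\label{main}
Let $P$ and $P'$ be regular phase-space distributions on $\M$ with the same trace, and let the metric $g$ of $P$ be complete. Let $s$ and $s'$ be separations of $P$ and $P'$, respectively, all of whose subsystems have dimension less than $N/3$.
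\begin{itemize}
\item[(a)] Then $\rho'=\rho$, and $C'=\sigma^2C$ for a constant $\sigma>0$.
\item[(b)] If no two subsystems of $s$ are twins, then $P'=P$, and $s$ and $s'$ have a common refinement. In particular, if neither can be split further, they agree up to the order of the subsystems and a change of coordinates within each.
\end{itemize}
\end{theorem}

The velocities need not be symmetric or non-Gaussian, and the sources may be identically distributed. The theorem differs from earlier work in the following ways.
\begin{enumerate}
\item The identifiability results for nonlinear mixtures of time series in \cite{Levin08,Levin17,SZW,HM,SO} use the clock in which the sources are independent. The path signatures used in \cite{SO} ignore the parametrization inside a time window, but the windows are intervals of that clock. Here the clock is unknown, along with the mixing function.
\item Linear mixtures with dependent random scale factors can be separated when the factors are independent of the normalized sources \cite{KM}. A change of clock obeys no such restriction.
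\item At a single state, equality of traces implies, after a rescaling, the zonoid equivalence studied in \cite{MSS}. That equivalence determines the law of a vector having a constant coordinate \cite{Hardin}, and it determines the covariance up to scale within the elliptical family \cite[Prop.~34]{MSS}. Ratios of three independent variables in \emph{known} coordinates were treated by Kotlarski \cite{Kot}, and isotropic directions by Letac \cite{Letac}. Here the two laws are nonparametric, and they factorize in unrelated coordinates.
\end{enumerate}
The main new ingredient is step 3 below, which shows that the covariances of two such laws are proportional. Step 1 extends Kotlarski's argument. Steps 4 and 6 have classical relatives in the study of conformally related product metrics \cite{TM,Mor} and of the uniqueness of Riemannian products \cite{EH}. The versions needed here are proved directly.

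Section 2 proves the theorem. Section 3 gives examples that limit possible extensions, and Section 4 contains some consequences and open cases.

\section{Method}

The proof has seven steps. The first three compare the two velocity laws at one state. The remaining four compare different states.

\subsection{Velocities at a single state}

All random vectors in this subsection are integrable and have densities. Each vector space is given an arbitrary Euclidean norm. Write $X\simeq Y$ if $\E F(X)=\E F(Y)$ for every continuous $F$ that is homogeneous of degree one. This is an equality of two finite measures on the unit sphere. Hence, it extends to homogeneous Borel functions that are bounded on the sphere. It is also preserved by linear maps.

\medskip
\noindent\textit{1. Let $X\simeq Y$ be divided in the same way into subvectors (``cells'') $X_c$ and $Y_c$, which occupy distinct positions in a rectangular array. Suppose the rows of $X$ are independent and the columns of $Y$ are independent. Suppose also that every cell belongs to a triple of cells lying in distinct rows and distinct columns. Then $X$ and $Y$ have the same law.}

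For each cell choose $f_c(v)=|v|^{a_c}\chi_c(v/|v|)$, where $\chi_c$ is positive and continuous, $a_c\ge0$, and $\sum a_c\le1$. Define
\[
\Delta(f)=\log\E\prod_cf_c(X_c)-\log\E\prod_cf_c(Y_c).
\]
This vanishes if $\sum a_c=1$.

Take a triple of cells as in the statement, labelled $1,2,3$. Fix the functions in all other cells, with total degree $1-\tau<1$. No row or column contains two cells of the triple, so
\[
\Delta=d_1(f_1)+d_2(f_2)+d_3(f_3).
\]
This sum vanishes whenever $a_1+a_2+a_3=\tau$. Therefore, each $d_k$ is a continuous function of $a_k\in[0,\tau]$ alone, and
\[
d_1(a)+d_2(b)=-d_3(\tau-a-b).
\]
Continuous solutions of this equation are affine with a common slope. It follows that the ratio $\Delta(f)/(1-\sum a_c)$, defined for $\sum a_c<1$, does not depend on $f_1,f_2,f_3$.

Every cell belongs to such a triple. We may therefore replace the $f_c$ by $1$, one at a time, without changing the ratio. Hence $\Delta=0$ identically. Uniqueness of the Laplace transform now shows that the logarithmic lengths and the directions of the cells have the same joint law for $X$ and $Y$.

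\medskip
The next step deals with one configuration in which there are only two common independent parts.

\medskip
\noindent\textit{2. Let $X=(X^1,X^2)\simeq Y=(Y^1,Y^2)$, where each vector has independent halves. Suppose that, for $m=1,2$, the space containing $X^m$ and $Y^m$ has four pairwise complementary subspaces $V_1,V_2,V_1',V_2'$. Suppose $X^m$ has independent components in $V_1\oplus V_2$, and $Y^m$ has independent components in $V_1'\oplus V_2'$. Then $X$ and $Y$ have the same law.}

For $0\le z\le1$, put $\psi_m(z)=\E|X^m|^z/\E|Y^m|^z$. Write $A=X^1$ and $B=Y^1$, and take these two vectors to be independent. Let $F$ be homogeneous of degree $z$ and bounded on the sphere. Testing $X\simeq Y$ with $|v^1|^z|v^2|^{1-z}$ and with $F(v^1)|v^2|^{1-z}$ gives
\begin{equation}\label{psi}
\psi_1(z)\psi_2(1-z)=1,\qquad \E F(A)=\psi_1(z)\,\E F(B).
\end{equation}
The same holds with the halves exchanged. By uniqueness of the Laplace transform, it suffices to prove that $\psi_1=1$.

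We first show that all moments are finite. Decompose $v=v_1+v_2=v_1'+v_2'$, and put $Q(v)=|v_1||v_2|$ and $Q'(v)=|v_1'||v_2'|$. Applying (\ref{psi}) to $Q^a$ and $Q'^a$ gives
\[
\E\,[Q'(A)Q(B)]^a=\E\,[Q(A)Q'(B)]^a\qquad(0\le a\le\tfrac12).
\]
The two bracketed variables therefore have the same law. The second is a product of four independent factors. Thus, for $q\ge1$,
\begin{equation}\label{upper}
\|Q'(A)\|_q\,\|Q(B)\|_q\le K\,\|A\|_q^2\,\|B\|_q^2 .
\end{equation}
Here and below, $K$ denotes constants that do not depend on $q$.

Because $Q'$ is positive on $V_1\setminus\{0\}$, there is an $\epsilon>0$ such that $Q'(v)\ge\epsilon|v_1|^2$ whenever $|v_2|\le\epsilon|v_1|$. Choose $b$ such that $|A_2|\le b$ with probability at least $1/2$. Independence gives
\[
\E|A_1|^{2q}\le(b/\epsilon)^{2q}+2\epsilon^{-q}\,\E\,Q'(A)^q ,
\]
and there is a similar bound for $A_2$. Since $\|Q'(A)\|_q\ge\|Q'(A)\|_1>0$, we obtain $\|A\|_{2q}^2\le K\|Q'(A)\|_q$. Likewise, $\|B\|_{2q}^2\le K\|Q(B)\|_q$. Together with (\ref{upper}), this yields
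\[
\|A\|_{2q}\|B\|_{2q}\le K\,\|A\|_q\|B\|_q .
\]
Iterating from $q=1$ shows that
\begin{equation}\label{growth}
\|A\|_q+\|B\|_q\le Kq^K\qquad(q\ge1).
\end{equation}

Consequently, $\psi_1$ is meromorphic for $\re z>0$. By (\ref{psi}) and analytic continuation,
\[
\E|A_1|^a\;\E|A_2|^b=\psi_1(a+b)\;\E\big[|B_1|^a|B_2|^b\big]\qquad(\re a,\ \re b>0).
\]
If $\psi_1(z_0)=0$, the left side would vanish whenever $a+b=z_0$. This is impossible, because both of its factors have isolated zeros. Exchanging the roles of $A$ and $B$ shows that $\psi_1$ has no poles. The same reasoning applies to $\psi_2$. The first equation in (\ref{psi}) now extends $\psi_1$ to an entire function without zeros. Write $\psi_1=e^{\omega}$, where $\omega$ is entire and real on the real axis. Note that $\omega(0)=\omega(1)=0$.

It remains to bound $\omega$. On the disc $|z-R|<R$, with $R\ge1$, the function $u(z)=\log\big|\E|A|^z\big|$ is subharmonic. It is at most $KR^2$ by (\ref{growth}), and its value at the centre is at least $R\log\E|A|$. By the sub-mean-value inequality, the integral of $|u|$ over the disc is $O(R^4)$. The same holds for $B$, and hence for the harmonic function $\re\omega$. If $\re z\ge1/2$ and $R=2(1+|z|)^2$, this disc contains the disc of radius $1/4$ about $z$. The mean-value property then gives
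\[
|\re\omega(z)|\le K(1+|z|)^8 .
\]
For $\re z\le1/2$, the same bound follows from $\psi_2$. Therefore, $\omega$ is a polynomial. By (\ref{growth}) and Jensen's inequality, $|\omega(q)|=O(q\log q)$ as $q\to+\infty$. So $\omega$ is affine, and hence zero.

\medskip
\noindent\textit{3. Let $X\simeq Y$ be centred vectors in an $N$-dimensional space $V$ that satisfy (R2) and have finite covariances $C$ and $C'$. Suppose $X$ has independent components in $V=\bigoplus V_i$, and $Y$ has independent components in $V=\bigoplus V_j'$. If all the dimensions $n_i=\dim V_i$ and $n_j'=\dim V_j'$ are less than $N/3$, then $C'$ is a positive multiple of $C$.}

Let $U_i$ be the space of covectors that depend only on the $V_i$ component, and define $U_j'$ similarly. The $U_i$ are mutually orthogonal for $C$, and the $U_j'$ are mutually orthogonal for $C'$. Say that a covector \emph{avoids} $U_i$ if it lies in the sum of the other $U_k$, and similarly for $U_j'$. By the bound on the dimensions, any three of these blocks, primed or unprimed, are avoided by some nonzero covector.

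The key fact is that, if $\xi\ne0$ avoids both $U_i$ and $U_j'$, then
\begin{equation}\label{key}
p(\xi)\,C(\eta,\eta')=p'(\xi)\,C'(\eta,\eta')\qquad(\eta\in U_i,\ \eta'\in U_j').
\end{equation}
Here $p$ and $p'$ are the limits in (R2) for $X$ and $Y$.

To prove this, consider $h(\zeta)=\E|\zeta X|=\E|\zeta Y|$. Its derivative in the direction $\eta$ is $\E[(\eta X)\sgn(\zeta X)]$. For $\zeta$ near $\xi$, write $\zeta=\zeta_i+\zeta^\circ$, where $\zeta_i\in U_i$ and $\zeta^\circ$ avoids $U_i$. Condition on the $V_i$ component of $X$, and use $\E\,\eta X=0$. This gives
\[
\partial_\eta h(\zeta)=2\,\E\Big[(\eta X)\int_{-\zeta_iX}^0f_{\zeta^\circ}(y)\,dy\Big]
=2p(\xi)\,C(\eta,\zeta-\xi)+o(|\zeta-\xi|).
\]
The second equality follows from (R2), dominated convergence, and $C(\eta,\zeta_i)=C(\eta,\zeta-\xi)$. Integrating in the direction $\eta$, we find
\[
h(\xi+t\eta+t\eta')-h(\xi+t\eta)-h(\xi+t\eta')+h(\xi)=2p(\xi)C(\eta,\eta')\,t^2+o(t^2).
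\]
The left side is symmetric in $\eta$ and $\eta'$. Computing it from $Y$, by differentiating in the direction $\eta'$, proves (\ref{key}).

Form a bipartite graph by joining $U_i$ to $U_j'$ when $C(U_i,U_j')\ne0$. By (\ref{key}), $C'$ gives the same graph. No vertex is isolated. For each edge, $p/p'$ takes a single value $r$ on the nonzero covectors that avoid both ends, and $C'=rC$ on $U_i\times U_j'$. Two adjacent edges involve only three blocks, so they have the same value of $r$.

In a connected component $c$ of the graph, the blocks $U_i$ and the blocks $U_j'$ span the same subspace $W_c$. The $W_c$ are mutually orthogonal for both covariances, and $C'=r_cC$ on $W_c$. A covector in $W_c$ avoids every block outside $c$. Therefore,
\begin{equation}\label{other}
p/p'=r_d\quad\mbox{on } W_c\setminus\{0\},\qquad\mbox{for all } d\ne c .
\end{equation}
This proves that all the $r_c$ are equal, unless there are exactly two components.

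Suppose, then, that there are two components and that $r_1\ne r_2$. By (\ref{other}), no nonzero covector in $W_c$ avoids both ends of an edge of $c$. Hence, every such edge satisfies
\begin{equation}\label{dim}
\dim W_c\le n_i+n_j'<2N/3 .
\end{equation}
Both spaces $W_c$ therefore have dimension greater than $N/3$, and each contains at least two blocks of each kind.

We claim that $U_i\cap U_j'=0$ for all $i,j$. Otherwise, take a nonzero covector in this intersection, say in $W_1$. It avoids all the other blocks, so every edge of the first component meets $U_i$ or $U_j'$. Choose other blocks $U_k$ and $U_l'$ in that component. Then $U_k$ is joined only to $U_j'$, and $U_l'$ only to $U_i$. This means that $U_k\subset U_j'$ and $U_l'\subset U_i$. So the covectors in $U_k$, $U_l'$ and $W_2$ define three subvectors that are independent for both $X$ and $Y$. By step 1, applied to a diagonal array, these have the same laws for $X$ and $Y$. This gives $r_1=r_2=1$, a contradiction.

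The claim turns the first inequality in (\ref{dim}) into an equality. By connectedness, all the $n_i$ in a component are equal, and so are all the $n_j'$. Each is at most half of $\dim W_c$, so each is exactly half. Thus each $W_c$ consists of two blocks of each kind, and these four blocks are pairwise complementary. So are their annihilators in the dual of $W_c$. Step 2 now applies and gives $r_1=r_2=1$, which is again a contradiction. This completes step 3.

\subsection{The whole state space}

Assume the hypotheses of Theorem \ref{main}, and put $\lambda=d\rho/d\rho'$. At a state $x$, let $X$ and $Y$ have laws $\nu_x$ and $\nu_x'$. Equality of the traces gives
\begin{equation}\label{point}
Y\simeq\lambda(x)X
\end{equation}
for almost every $x$, and hence for every $x$ by the continuity in (R1). Let $V_i$ and $V_j'$ be the tangent spaces to the factors of $s$ and $s'$. By step 3, $C'=\sigma^2C$ for a smooth positive function $\sigma$. In other words, $g'=\sigma^{-2}g$. We identify vectors with covectors by means of $g$. In the graph of step 3, $V_i$ is then joined to $V_j'$ when they are not orthogonal.

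\medskip
\noindent\textit{4. The function $\sigma$ is constant.}

The curvature tensors of $g$ and $\sigma^{-2}g$ are related by \cite[Thm.~1.159]{Besse}
\begin{equation}\label{curv}
\begin{split}
(\sigma^2R'-R)(a,b,c,d)={}&S(a,c)g(b,d)+S(b,d)g(a,c)\\
&-S(a,d)g(b,c)-S(b,c)g(a,d),
\end{split}
\end{equation}
where
\[
S=\sigma^{-1}\Hess\sigma-\tfrac12\sigma^{-2}|d\sigma|^2g .
\]
We show that $S=0$ at each point. Both metrics are products, so the left side of (\ref{curv}) vanishes if
\begin{equation}\label{four}
a\in V_i,\quad b\perp V_i,\quad c\in V_j',\quad d\perp V_j'.
\end{equation}
Taking $b=d=w$ to be a unit vector orthogonal to $V_i+V_j'$ gives
\[
S(a,c)=-S(w,w)\,g(a,c).
\]
This has the same form as (\ref{key}). As in step 3, the spaces $W_m$ spanned by the components of the graph are orthogonal for $S$, and $S=\alpha_mg$ on $W_m$. Choosing $w$ in another component gives $\alpha_m=-\alpha_{m'}$ for $m\ne m'$. If there are at least three components, all the $\alpha_m$ vanish.

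Otherwise, some $W=W_m$ has dimension at least $N/2$, and it suffices to show that $\alpha_m=0$. Choose blocks $V_i$ and $V_j'$ in $W$; both are proper subspaces. If $\alpha_m\ne0$, then (\ref{curv}) gives $g(a,c)g(b,d)=g(a,d)g(b,c)$ for all vectors in $W$ satisfying (\ref{four}). This says that $V_i$ is invariant under every skew map
\[
a\mapsto g(a,c)d-g(a,d)c,\qquad c\in V_j',\quad d\in W\cap(V_j')^\perp .
\]
These maps and their commutators span all skew maps of $W$, which have no common nontrivial invariant subspace. This contradiction proves that $S=0$.

Thus $\Hess\sigma=\mu g$, where $\mu=|d\sigma|^2/(2\sigma)$. Differentiating this expression for $\mu$ gives $d\mu=0$. Suppose $\mu>0$, and follow the unit-speed geodesic from any point in the direction $-\nabla\sigma$. Along it,
\[
\sigma(t)=\big(\sqrt{\sigma(0)}-t\sqrt{\mu/2}\,\big)^2 .
\]
By completeness, the geodesic reaches a zero of $\sigma$, which is impossible. Therefore, $\mu=0$ and $\sigma$ is constant.

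\medskip
\noindent\textit{5. The state densities are equal.}

The two metrics now have the same connection, so all the $V_i$ and $V_j'$ are parallel. We first show that $\Hess\log\lambda$ vanishes on every $V_i\times V_j'$. If these spaces are orthogonal, this follows because both $\rho$ and $\rho'$ factorize.

Otherwise, consider the parallel distribution $D=V_i+V_j'$. It is integrable, has totally geodesic leaves, and has dimension less than $N$. Locally, choose a function $\varphi$ that is constant on its leaves and has $d\varphi\ne0$. The covector $d\varphi$ avoids both blocks. Applying (\ref{key}) to (\ref{point}) gives
\begin{equation}\label{lambda}
\lambda\,p=\sigma^2p',
\end{equation}
where $p$ and $p'$ are evaluated at $d\varphi(x)$ and regarded as functions of $x$.

The function $\varphi$ does not depend on $s_{(i)}$. Hence, neither does the law of $d\varphi(X)$, and $p$ is constant along $V_i$. Likewise, $p'$ is constant along $V_j'$. By (\ref{lambda}), the increments of $\log p$ along $V_j'$ are those of $-\log\lambda$. Composing flows tangent to $V_i$ or $V_j'$ gives charts of each leaf, and so $p$ and $p'$ are smooth on each leaf. If a function is constant along a parallel distribution, its Hessian vanishes whenever one argument lies in that distribution. Applying this to $\log p$ and $\log p'$ on a leaf, and using (\ref{lambda}), gives $\Hess\log\lambda=0$ on $V_i\times V_j'$.

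It follows that $\log\lambda$ is affine along every geodesic. Consider a geodesic on which $s_{(i)}$ is constant, and fix a unit covector $\eta$ of $\M_i$ at that value of $s_{(i)}$. Along the geodesic, $\E|\eta X|$ is a positive constant, and
\[
\lambda\,\E|\eta X|=\E|\eta Y|\le C'(\eta,\eta)^{1/2}=\sigma .
\]
Thus $\log\lambda$ is affine and bounded above on the whole real line, so it is constant there. Using two different values of $i$ gives $d\lambda=0$. Since $\rho$ and $\rho'$ are probabilities, $\lambda=1$. This proves part (a) of the theorem.

\medskip
\noindent\textit{6. If $s$ has no twins, the orthogonal projections $\Pi_i$ onto $V_i$ commute with the orthogonal projections $\Pi_j'$ onto $V_j'$.}

Let $H=\nabla\nabla\log\rho$, regarded as a field of symmetric linear maps. It commutes with all the projections, because $\rho$ factorizes in both separations. If $\Pi_i$ does not commute with $\Pi_j'$, then $J=\Pi_k\Pi_j'\Pi_i$ is nonzero for some $k\ne i$. The map $J$ is parallel and commutes with $H$. It maps the parallel, $H$-invariant distribution $G=(\ker J)^\perp\subset V_i$ injectively into $V_k$.

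For $y,z\in V_i$ and $a\in G$, we have $JR(y,z)a=R(y,z)Ja=0$, and hence $R(y,z)a=0$. The remaining curvature operators of a product metric annihilate $V_i$. Therefore, $G$ is flat and has local parallel frames $(a_m)$.

The matrix of $H|_G$ in the frame $(a_m)$ equals the matrix of $H|_{JG}$ in the frame $(Ja_m)$. The first depends only on $s_{(i)}$, and the second only on $s_{(k)}$. So this matrix is locally constant, and its eigenvalues are constant on $\M$. Fix an eigenvalue $-\kappa$. Near every point, an eigenvector gives parallel fields $a\in V_i$ and $Ja\in V_k$ that satisfy (\ref{mode}) with this $\kappa$. Thus subsystems $i$ and $k$ are twins.

\medskip
\noindent\textit{7. If the projections commute, then $P'=P$, and the two separations have a common refinement.}

The nonzero intersections $V_i\cap V_j'$ decompose each tangent space into an array of cells. The rows of $X$ are independent, and so are the columns of $Y$. Delete the row and the column of any cell. The remaining cells have total dimension greater than $N/3$, so they do not all lie in one row or one column. Hence, two of them lie in distinct rows and distinct columns. Step 1 applies and gives $\nu_x'=\nu_x$. Together with step 5, this proves that $P'=P$.

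Fix a base point. Let $\pi_i:\M\to\M$ keep $s_{(i)}$ and reset every other $s_{(k)}$ to its base value. In the sum $\Pi_j'=\sum_k\Pi_j'\Pi_k$, each term is a parallel field of maps of $V_k$, so it is pulled back from $\M_k$. It follows that $d\pi_i$ commutes with every $\Pi_j'$. Therefore,
\[
s_{(ij)}=s'_{(j)}\circ\pi_i
\]
is a function of $s'_{(j)}$ alone. By construction, it is also a function of $s_{(i)}$ alone.

In the coordinates $s'$, the retraction $\pi_i$ is thus a product of smooth retractions of the factors $\M_j'$. Their images $\M_{ij}$ are submanifolds, and $(s_{(ij)})_j$ identifies $\M_i$ with $\prod_j\M_{ij}$. Hence, all the $s_{(ij)}$ together identify $\M$ with $\prod_{i,j}\M_{ij}$. This diffeomorphism is a product of maps $\M_j'\to\prod_i\M_{ij}$, so each of those is a diffeomorphism too.

The pairs $(s_{(ij)},\dot s_{(ij)})$ form independent rows, because $s$ separates $P$. They are independent within each row, because $s'$ separates $P$. After factors that are single points are discarded, they give the common refinement. This completes the proof of Theorem \ref{main}.

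\section{Examples}

In both examples, $\M=\mathbb R^N$, the two state densities are equal, and the velocities are independent of the state. The distributions are regular, and their metrics are constant and therefore complete.

\begin{enumerate}
\item \emph{Three scalar sources.} Let the state be standard Gaussian in $\mathbb R^3$. Under $P$, let the velocity have independent components $L_1,L_2,L_3$ with the Laplace density $\frac12e^{-|v|}$. Then $s=x$ is a separation. The coordinates
\[
s'=(x_1+x_2,\ x_1-x_2,\ x_3)
\]
also have independent states. Their first two velocities have the joint density
\[
\tfrac18e^{-\max(|a|,|b|)}=\int_{\max(|a|,|b|)}^\infty\frac1{4\theta^2}\cdot\frac{\theta^2e^{-\theta}}2\,d\theta .
\]
This is the density of $\Theta(B_1,B_2)$, where $B_1,B_2$ are uniform on $[-1,1]$, $\Theta$ is a gamma variable of shape $3$, and all are independent. Let $\tilde\Theta$ be an independent gamma variable of shape $4$. For $F$ homogeneous of degree one,
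\[
\E F(\Theta B_1,\Theta B_2,L_3)=\E\big[\Theta F(B_1,B_2,L_3/\Theta)\big]=\E F(3B_1,3B_2,3L_3/\tilde\Theta).
\]
Define $P'$ by $\dot s'=(3B_1,3B_2,3L_3/\tilde\Theta)$. It has the same trace as $P$, and it is separated by $s'$, which mixes the sources of $P$. In the coordinates $s'$,
\[
C=\operatorname{diag}(4,4,2),\qquad C'=\operatorname{diag}(3,3,3).
\]
Thus part (a) becomes false if subsystems of dimension $N/3$ are allowed.

\item \emph{A subsystem of dimension $N/2$.} Let $N=2n\ge4$, and let the state have independent logistic components, so that there are no Gaussian modes. Let $A$ and $B$ be standard Gaussian vectors in $\mathbb R^n$. Let $\Theta$ take the values $1/2$ and $3/2$ with equal probabilities, and let $\tilde\Theta$ take them with probabilities $1/4$ and $3/4$. All these variables are independent. As above,
\[
(\Theta A,\ B)\simeq(A,\ B/\tilde\Theta).
\]
With the first velocity law, the first $n$ coordinates are dependent and the last $n$ are separate sources. With the second, the roles are reversed. Thus part (b) fails at dimension $N/2$, however many subsystems there are.
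\end{enumerate}

\section{Conclusion}

This paper shows that Levin's independence criterion can determine the timing statistics of a signal as well as its sources. Consider a regular system with a complete metric, no twins, and subsystems of dimension less than $N/3$. Every regular timing of its trajectory that separates into subsystems of such dimensions reproduces the true phase-space distribution, up to the unit of time. It also reproduces the true irreducible subsystems. The reason is that a direction avoiding two blocks exposes their covariance in the second derivative of $\E|\xi v|$, and the trace determines this function up to a factor.

Some further remarks:
\begin{enumerate}
\item Suppose the local velocity laws of $P$ are Gaussian, as they are in thermal equilibrium with a quadratic kinetic energy. Then, under the other hypotheses of Theorem \ref{main}, $P'=P$ even if there are twins. Indeed, part (a) makes the $V_j'$ orthogonal for $g$. So $X$, like $Y$, has independent components in $\bigoplus V_j'$, and step 1 applies to a diagonal array.

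\item Completeness can be replaced by boundedness for scalar sources. Suppose that $N\ge4$, that all the $\M_i$ and $\M_j'$ are intervals, and that each $\M_i$ has finite length for $g$. In arclength coordinates, step 3 makes $s'\circ s^{-1}$ a conformal map of a bounded box onto a box. By Liouville's theorem, it is a similarity, possibly composed with an inversion. An inversion would bend at least one of two opposite faces, so the map is a similarity that permutes the axes. Step 1 gives $Y$ the law of $\lambda X$. Hence, $\lambda=\sigma$ is constant and equal to one, and again $P'=P$.

\item When the clock is known, step 6 and the construction of the refinement need neither completeness nor a bound on the dimensions. For regular distributions without twins, they give the uniqueness that is suggested but not proved in \cite{Levin17}. This special case is close to the classical uniqueness of Riemannian products \cite{EH}.

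\item The sources in the first example are twins. That example shows that $1/3$ is optimal for part (a), but it does not decide whether part (b) extends to all dimensions below $N/2$. We have also not determined whether $P'=P$ for twins with non-Gaussian velocities, and we have not treated nonzero local mean velocities. Finally, the theorem concerns exact long-run distributions. It gives no estimator or error bound for a curve of finite length.
\end{enumerate}

\end{document}
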